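\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\fA}{\mathfrak{A}}
\newcommand{\fB}{\mathfrak{B}}
\newcommand{\fH}{\mathfrak{H}}
\newcommand{\fV}{\mathfrak{V}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\ddt}{\tfrac{{\rm d}}{{\rm d}t}}
\newcommand{\yref}{y_{\rm ref}}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\Cov}{Cov}
\renewcommand{\labelenumi}{{\rm(\roman{enumi})}}

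\title{A short proof of feasibility of funnel control for the Fokker-Planck equation of a symmetric Ornstein-Uhlenbeck process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Berger's theorem on funnel control of the mean value in the Fokker-Planck equation of a multi-dimensional Ornstein-Uhlenbeck process. As in that theorem, the diffusion is scalar, the drift matrix is symmetric and positive definite, the input nonlinearity has a high-gain property, and the state space is a weighted $L^2$ space. The initial state has nonzero mass and its tracking error lies in the funnel; the disturbance is bounded and has zero mass. We split the state by Hermite degree. At degree~$k$ the damping is of order~$k$, while the control acts only through degree~$k-1$, with strength of order~$\sqrt k$. The resulting recursion yields existence, uniqueness, boundedness and regularity together, without admissibility, maximal regularity or energy estimates for the PDE. The funnel estimate is proved directly as well.
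\end{abstract}

\noindent\textbf{Key words.} Funnel control, Fokker-Planck equation, Ornstein-Uhlenbeck process, bilinear control systems, Hermite polynomials

\smallskip
\noindent\textbf{AMS subject classifications.} 35Q84, 93C20, 93C40

\section{Introduction}

This note is concerned with making the mean value of an Ornstein-Uhlenbeck process follow a reference signal~$\yref$ within a prescribed error bound~$1/\varphi$. The density~$p$, the input~$u$ and the output~$y$ are related by the disturbed Fokker-Planck equation
\begin{equation}\label{eq:FPE}
\begin{aligned}
 \dot p(t,x)&=\Div\Big(c\nabla p(t,x)+p(t,x)\big(\Gamma x-g(u(t))\big)\Big)+d(t,x),\qquad p(0,\cdot)=p_0,\\
 y(t)&=\int_{\R^n}x\,p(t,x)\dd x,
\end{aligned}
\end{equation}
and the loop is closed by the funnel controller
\begin{equation}\label{eq:FC}
 u(t)=N\big(\alpha(|w(t)|^2)\big)\,w(t),\qquad w(t)=\varphi(t)\big(y(t)-\yref(t)\big).
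\end{equation}
Under the assumptions recalled in Subsections~\ref{Ssec:OU} and~\ref{Ssec:Obj}, Berger~\cite[Thm.~5.1]{Berg21} proved that this nonlinear, time-varying system has a unique global solution, that all signals are bounded, and that the error stays in the funnel. His theorem also describes the regularity of~$p$ and, for $d=0$, its mass, sign and covariance. We reprove all of these assertions in Theorem~\ref{Thm:main}.

Funnel control goes back to Ilchmann, Ryan and Sangwin~\cite{IlchRyan02}. The version~\eqref{eq:FC} is due to Berger, Ilchmann and Ryan~\cite{BergIlch21}; see also the survey~\cite{Survey}. A different funnel controller for the mean of Langevin dynamics is studied in~\cite{BergNusk22}, at the level of the stochastic differential equation. We know of no proof of Berger's theorem other than the original one.

That proof observes that~$y$ solves an ordinary differential equation, and applies the main theorem of~\cite{BergIlch21} to it. Each property of the density then has an argument of its own. Existence and uniqueness rest on admissibility and on the theory of bilinear systems in~\cite{HosfJaco22}, which has since been developed further in~\cite{DahmGern26}. Regularity rests on maximal $L^q$-regularity. Boundedness and positivity come from two truncated energy estimates, and the covariance from a system of moment equations.

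We keep Berger's reduction to the equation for~$y$. We also use the triangular form of the equations for the Hermite coefficients, which appears in the proof of~\cite[Lem.~3.6]{Berg21} and serves there to bound the low modes in an energy estimate. Our observation is that this form suffices to \emph{construct} the solution and to bound all modes. If $m_k$ is the supremum over time of the norm of the component of degree~$k$, then for a bounded input
\[
 m_k\le a_k+\frac{\beta}{\sqrt k}\,m_{k-1},\qquad\text{where } (a_k)\in\ell^2 .
\]
Hence $(m_k)\in\ell^2$, however large~$\beta$ may be. The Hermite series therefore converges uniformly on~$\R_{\ge0}$, and the factor $1/\sqrt k$ supplies one spatial derivative.

The decomposition by degree is classical, see e.g.~\cite[Sec.~4]{ArnoSchm20}. Taking the norm in time before summing over spectral blocks is a device familiar from Chemin and Lerner~\cite{ChemLern95}. Positivity and the covariance are read off from the classical Gaussian transition kernel (cf.~\cite{DaPrLuna06} for time-dependent coefficients), which we rederive. For the funnel estimate we adapt the high-gain argument of~\cite{BergIlch21,BergIlch25}, using a single barrier level. No result of these papers is assumed. We rely only on textbook facts about self-adjoint operators and their forms, Hermite polynomials, the Fourier transform and ordinary differential equations.

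\subsection{Nomenclature}

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_\infty$ for the essential supremum over $t\ge0$ of the norm of a function. For a positive weight~$\varrho$, the spaces $L^2(\R^n;\varrho)$ and $W^{1,2}(\R^n;\varrho)$ are formed with the measure $\varrho(x)\dd x$. For a Hilbert space~$X$, the spaces $L^q(0,t_1;X)$ and $W^{1,q}(0,t_1;X)$ are meant in Bochner's sense. Statements of~\cite{Berg21} are numbered as in its arXiv version of April 2021.

\subsection{The Ornstein-Uhlenbeck process}\label{Ssec:OU}

For $d=0$, equation~\eqref{eq:FPE} governs the density of the process ${\rm d}X_t=(g(u(t))-\Gamma X_t)\dd t+\sqrt{2c}\dd W_t$, where $W$ is a standard Wiener process in~$\R^n$. Throughout, $c>0$ and $\Gamma\in\R^{n\times n}$ is symmetric with eigenvalues $0<\gamma_1\le\dots\le\gamma_n$. The map $g\in C^1(\R^n;\R^n)$ has the \emph{high-gain property}: for some $\delta\in(0,1)$,
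\begin{equation}\label{eq:HGP}
 \chi(s):=\min_{\delta\le|v|\le1}v^\top g(-sv)\qquad\text{satisfies}\qquad \sup_{s\in\R}\chi(s)=\infty .
\end{equation}
In~\cite{Berg21} the map~$g$ is also assumed to be linearly bounded; we do not need this. The state space is
\[
 \fH:=L^2(\R^n;e^{\phi}),\qquad \phi(x):=\tfrac1{2c}\,x^\top\Gamma x,
\]
with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. We always assume that
\begin{equation}\label{eq:data}
 p_0\in\fH,\qquad d\in L^\infty(0,\infty;\fH),\qquad \int_{\R^n}d(t,x)\dd x=0\quad\text{for almost all }t\ge0 .
\end{equation}
By the Cauchy-Schwarz inequality there is $C>0$ such that
\begin{equation}\label{eq:L1}
 \int_{\R^n}(1+|x|^2)\,|v(x)|\dd x\le C\|v\|,\qquad v\in\fH .
\end{equation}
So the following quantities are well defined, and $\bar d$ is essentially bounded:
\[
 P_0:=\int_{\R^n}p_0(x)\dd x,\qquad y_0:=\int_{\R^n}x\,p_0(x)\dd x,\qquad \bar d(t):=\int_{\R^n}x\,d(t,x)\dd x .
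\]

\subsection{Control objective}\label{Ssec:Obj}

Given $\yref\in W^{1,\infty}(\R_{\ge0};\R^n)$, the graph of the error $e=y-\yref$ is to remain in the funnel
\[
 \cF_\varphi:=\{(t,e)\in\R_{\ge0}\times\R^n \mid \varphi(t)|e|<1\},
\]
while $p$, $u$ and $y$ remain bounded. The design parameters in~\eqref{eq:FC} are subject to
\begin{equation}\label{eq:design}
\begin{cases}
 \varphi\in C^1(\R_{\ge0};\R),\quad \varphi(t)>0\text{ for }t>0,\quad \liminf_{t\to\infty}\varphi(t)>0,\\
 |\dot\varphi|\le\xi(1+\varphi)\ \text{ for some }\xi>0,\\
 \alpha\in C^1([0,1);[1,\infty))\text{ is bijective},\quad N\in C^1(\R_{\ge0};\R)\text{ is surjective}.
\end{cases}
\end{equation}
In particular, $\varphi$ may vanish at~$0$ and may be unbounded. For the closed loop we also require
\begin{equation}\label{eq:init}
 P_0\ne0\qquad\text{and}\qquad\varphi(0)\,|y_0-\yref(0)|<1 .
\end{equation}

\subsection{Organization of the present paper}

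Section~\ref{Sec:FPO} describes how the operators in~\eqref{eq:FPE} act on Hermite functions. In Section~\ref{Sec:Mild} we solve the equation for a given bounded continuous input; the central result is Proposition~\ref{Prop:open}. The loop is closed in Section~\ref{Sec:Funnel}.

\section{The Fokker-Planck operator}\label{Sec:FPO}

We work in the setting of~\cite{Berg21}. Let
\[
 \fV:=\{e^{-\phi}f\mid f\in W^{1,2}(\R^n;e^{-\phi})\},\qquad
 \fa(e^{-\phi}f,e^{-\phi}h):=\int_{\R^n}e^{-\phi}\,\nabla f^\top\nabla h\dd x .
\]
The space $\fV$ is dense in~$\fH$ and complete under the norm given by $\|v\|_\fV^2=\|v\|^2+\fa(v,v)$. Let $\fA$ be the operator of this form: $z\in\fV$ lies in $\cD(\fA)$, with $\fA z=z'\in\fH$, if $\fa(z,v)=\langle z',v\rangle$ for all $v\in\fV$. By the representation theorems for closed symmetric forms~\cite[Sec.~VI.2]{Kato76}, $\fA$ is self-adjoint and nonnegative, $\cD(\fA^{1/2})=\fV$ and $\fa(v,v)=\|\fA^{1/2}v\|^2$. The Fokker-Planck operator is $-c\fA$, and we put $T(t):=e^{-ct\fA}$.

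Let $\fH_{-\frac12}\subseteq\fH_{-1}$ be the duals of $\fV$ and $\cD(\fA)$ with respect to the pivot space~$\fH$. The pairings are again written $\langle\cdot,\cdot\rangle$. Then $T(t)$ extends to an operator $T_{-1}(t)$ on $\fH_{-1}$, and $\fA$ extends to a bounded map $\fV\to\fH_{-\frac12}$. For $b\in\R^n$ and $v\in\fH$, the control term $\fB(b)v=-\Div(vb)$ is understood weakly:
\begin{equation}\label{eq:B}
 \langle\fB(b)v,z\rangle=\int_{\R^n}v\,b^\top\nabla h\dd x=\langle v,e^{-\phi}\,b^\top\nabla h\rangle,\qquad z=e^{-\phi}h\in\fV .
\end{equation}
The Cauchy-Schwarz inequality gives
\begin{equation}\label{eq:B-bound}
 |\langle\fB(b)v,z\rangle|\le|b|\,\|v\|\,\fa(z,z)^{1/2},
\end{equation}
so $\fB(b):\fH\to\fH_{-\frac12}$ has norm at most~$|b|$.

We call $h\in C^2(\R^n;\R)$ \emph{moderate} if $h$ and its derivatives up to order two grow at most polynomially, and we write $\cL h:=c\Delta h-(\Gamma x)^\top\nabla h$.

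\begin{lemma}\label{Lem:parts}
If $h$ is moderate, then $e^{-\phi}h\in\cD(\fA)$ and $-c\fA(e^{-\phi}h)=e^{-\phi}\cL h$.
\end{lemma}
\begin{proof}
Clearly $e^{-\phi}h\in\fV$ and $e^{-\phi}\cL h\in\fH$. Let $v=e^{-\phi}f\in\fV$. By the Cauchy-Schwarz inequality the field $ce^{-\phi}f\nabla h$ belongs to $W^{1,1}(\R^n)^n$, so its divergence has integral zero. Since $c\nabla\phi=\Gamma x$, this reads $c\,\fa(e^{-\phi}h,v)+\langle e^{-\phi}\cL h,v\rangle=0$.
\end{proof}

The monic Hermite polynomials $H_k$, $k\in\N_0$, form an orthogonal basis of $L^2(\R;e^{-s^2/2})$ and satisfy $H_k'=kH_{k-1}$ and $H_k''-sH_k'=-kH_k$; see~\cite[Secs.~5.5 and~5.7]{Szeg75}, up to scaling. Choose orthonormal vectors $v_j$ with $\Gamma v_j=\gamma_jv_j$. In the coordinates $\eta_j=\sqrt{\gamma_j/c}\;v_j^\top x$ we have
\[
 \phi=\tfrac12|\eta|^2,\qquad \cL=\sum_{j=1}^n\gamma_j\big(\partial_{\eta_j}^2-\eta_j\partial_{\eta_j}\big).
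\]
Put $h_\nu:=\prod_{j=1}^nH_{\nu_j}(\eta_j)$ for $\nu\in\N_0^n$. Then $\fH$ is the orthogonal sum of the finite-dimensional spaces
\[
 E_k:=\operatorname{span}\{e^{-\phi}h_\nu\mid\nu_1+\dots+\nu_n=k\},\qquad k\in\N_0 .
\]
Let $\pi_k$ be the orthogonal projection onto~$E_k$, with $E_{-1}:=\{0\}$. By Lemma~\ref{Lem:parts}, $e^{-\phi}h_\nu$ is an eigenfunction of $c\fA$ with eigenvalue $\sum_j\gamma_j\nu_j$. Therefore
\begin{equation}\label{eq:levels}
 \gamma_1k\le c\fA\le\gamma_nk\ \text{ on }E_k,\qquad
 \fV=\Big\{v\in\fH\ \Big|\ \sum_{k\ge1}k\|\pi_kv\|^2<\infty\Big\}.
\end{equation}
Since $E_k\subseteq\cD(\fA)$, the projection $\pi_k$ extends continuously to~$\fH_{-1}$, and $\pi_kT_{-1}(t)=T(t)\pi_k$. An element of $\fH_{-1}$ is determined by its projections, because the eigenfunctions span a dense subspace of~$\cD(\fA)$.

\begin{lemma}\label{Lem:shift}
For all $b\in\R^n$, $v\in\fH$ and $k\in\N_0$ we have
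\[
 \pi_k\fB(b)v=\pi_k\fB(b)\pi_{k-1}v\qquad\text{and}\qquad
 \|\pi_k\fB(b)v\|\le|b|\sqrt{\gamma_nk/c}\;\|\pi_{k-1}v\| .
\]
\end{lemma}
\begin{proof}
Let $z=e^{-\phi}h\in E_k$. The rule $H_j'=jH_{j-1}$ gives $e^{-\phi}b^\top\nabla h\in E_{k-1}$, so $v$ may be replaced by $\pi_{k-1}v$ in~\eqref{eq:B}. Now use~\eqref{eq:B-bound} and the bound $c\,\fa(z,z)\le\gamma_nk\|z\|^2$ from~\eqref{eq:levels}.
\end{proof}

\section{Mild solutions and their properties}\label{Sec:Mild}

In this section the input is given, and we write $b(t)$ in place of $g(u(t))$. The solution concept is that of~\cite[Def.~3.1]{Berg21}, where $\fB(g(u))p$ is denoted by $\fB_1F(p,u)$.

\begin{definition}
Let $J=[0,t_1]$ or $J=\R_{\ge0}$, and let $b\in C(J;\R^n)$. A \emph{mild solution on $J$ with drift~$b$} is a function $p\in C(J;\fH)$ such that
\begin{equation}\label{eq:mild}
 p(t)=T(t)p_0+\int_0^tT_{-1}(t-s)\big(\fB(b(s))p(s)+d(s)\big)\dd s,\qquad t\in J .
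\end{equation}
\end{definition}

\begin{proposition}\label{Prop:open}
Assume~\eqref{eq:data}, let $b\in C(\R_{\ge0};\R^n)$ be bounded and put $\beta:=\gamma_1^{-1}\sqrt{\gamma_n/c}\,\|b\|_\infty$. Then there is a mild solution $p$ on $\R_{\ge0}$ with drift~$b$, and every mild solution with drift~$b$ on an interval $[0,t_1]$ is a restriction of~$p$. Moreover,
\begin{equation}\label{eq:bounds}
 \sup_{t\ge0}\|p(t)\|\le\sqrt2\,e^{\beta^2}\Big(\|p_0\|+\frac{2\|d\|_\infty}{\gamma_1}\Big)
 \qquad\text{and}\qquad
 \sup_{t\ge0}\|p(t)-T(t)p_0\|_\fV<\infty .
\end{equation}
\end{proposition}
\begin{proof}
\emph{Step 1}: We show uniqueness. Apply $\pi_k$ to~\eqref{eq:mild}. By Lemma~\ref{Lem:shift}, a continuous $\fH$-valued function $p$ is a mild solution if, and only if, its components $\rho_k=\pi_kp$ satisfy
\begin{equation}\label{eq:cascade}
 \rho_k(t)=T(t)\pi_kp_0+\int_0^tT(t-s)\,\pi_k\big(\fB(b(s))\rho_{k-1}(s)+d(s)\big)\dd s,\qquad k\in\N_0,
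\end{equation}
where $\rho_{-1}=0$. The right-hand side does not involve~$\rho_k$. Hence~\eqref{eq:cascade} determines the components one after the other, on any interval $[0,t_1]$.

\emph{Step 2}: We show existence and boundedness. Define $\rho_k\in C(\R_{\ge0};E_k)$ by~\eqref{eq:cascade} and let $m_k:=\sup_{t\ge0}\|\rho_k(t)\|$. The zero-mass condition says that $\pi_0d=0$, so $\rho_0\equiv\pi_0p_0$. For $k\ge1$ we have $\|T(t)\pi_k\|\le e^{-\gamma_1kt}$ by~\eqref{eq:levels}, and Lemma~\ref{Lem:shift} gives
\begin{equation}\label{eq:key}
 \|\rho_k(t)-T(t)\pi_kp_0\|\le\frac{\beta}{\sqrt k}\,m_{k-1}+D_k(t),\qquad
 D_k(t):=\int_0^te^{-\gamma_1k(t-s)}\|\pi_kd(s)\|\dd s .
\end{equation}
Put $a_0:=\|\pi_0p_0\|$ and $a_k:=\|\pi_kp_0\|+\|d\|_\infty/(\gamma_1k)$ for $k\ge1$. Then $m_0=a_0$ and $m_k\le a_k+\beta m_{k-1}/\sqrt k$. Iterating and using $k(k-1)\cdots(k-j+1)\ge j!$, we obtain
\[
 m_k\le\sum_{j=0}^k\frac{\beta^j}{\sqrt{j!}}\,a_{k-j},\qquad\text{hence}\qquad
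 \|m\|_{\ell^2}\le\|a\|_{\ell^2}\sum_{j\ge0}\frac{\beta^j}{\sqrt{j!}}\le\sqrt2\,e^{\beta^2}\|a\|_{\ell^2} .
\]
The last step is the Cauchy-Schwarz inequality with weights~$2^{-j}$. Furthermore, $\|a\|_{\ell^2}\le\|p_0\|+2\|d\|_\infty/\gamma_1$. As the spaces $E_k$ are orthogonal, the series $p:=\sum_k\rho_k$ converges in~$\fH$, uniformly on~$\R_{\ge0}$. So $p$ is continuous, obeys the first bound in~\eqref{eq:bounds}, and is a mild solution by Step~1.

\emph{Step 3}: We show the second bound. For $k\ge1$ the Cauchy-Schwarz inequality gives
\[
 kD_k(t)^2\le\frac1{\gamma_1}\int_0^te^{-\gamma_1(t-s)}\|\pi_kd(s)\|^2\dd s .
\]
Square~\eqref{eq:key}, multiply by~$k$ and sum. This yields
\[
 \sum_{k\ge1}k\,\big\|\pi_k\big(p(t)-T(t)p_0\big)\big\|^2\le2\beta^2\|m\|_{\ell^2}^2+2\gamma_1^{-2}\|d\|_\infty^2,\qquad t\ge0,
\]
and the claim follows from~\eqref{eq:levels}.
\end{proof}

The regularity of $p$ is now that of the free motion $T(\cdot)p_0$.

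\begin{lemma}\label{Lem:reg}
Let $p$ be the solution from Proposition~\ref{Prop:open} and let $t_1>0$. Then
\begin{equation}\label{eq:reg}
 p\in L^q(0,t_1;\fV)\cap W^{1,q}(0,t_1;\fH_{-\frac12})
\end{equation}
for $1\le q<2$, and for $1\le q\le\infty$ if $p_0\in\fV$. For almost all $t\ge0$ and all $z\in\fV$,
\begin{equation}\label{eq:weak}
 \langle\dot p(t),z\rangle=-c\,\fa(p(t),z)+\langle\fB(b(t))p(t)+d(t),z\rangle .
\end{equation}
\end{lemma}
\begin{proof}
Since $\lambda e^{-2ct\lambda}\le1/(ct)$ for $\lambda\ge0$ and $t>0$, we have $\|T(t)p_0\|_\fV^2\le(1+\frac1{ct})\|p_0\|^2$. If $p_0\in\fV$, then also $\|T(t)p_0\|_\fV\le\|p_0\|_\fV$. With~\eqref{eq:bounds} this gives $p\in L^q(0,t_1;\fV)$ for the stated~$q$; measurability holds because $\sum_k\rho_k(t)$ converges in $\fV$ for each $t>0$. Consequently,
\[
 f:=-c\fA p+\fB(b)p+d\in L^q(0,t_1;\fH_{-\frac12}).
\]
Differentiating the finite-dimensional equation~\eqref{eq:cascade} gives $\dot\rho_k=\pi_kf$ almost everywhere. Hence $p(t)$ and $p_0+\int_0^tf(s)\dd s$ have the same projections, so they are equal. This proves~\eqref{eq:reg} and~\eqref{eq:weak}.
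\end{proof}

Take $z=e^{-\phi}h$ in~\eqref{eq:weak}, with $h$ moderate. Then $\langle p,z\rangle=\int p\,h\dd x$ is locally absolutely continuous in~$t$, and Lemma~\ref{Lem:parts} shows that, almost everywhere,
\begin{equation}\label{eq:moment}
 \ddt\int_{\R^n}p\,h\dd x=\int_{\R^n}p\,\big(\cL h+b^\top\nabla h\big)\dd x+\int_{\R^n}d\,h\dd x .
\end{equation}
With $y$ as in~\eqref{eq:FPE}, the choices $h=1$ and $h=x_j$ give
\begin{equation}\label{eq:mean}
 \int_{\R^n}p(t,x)\dd x=P_0,\qquad \dot y(t)=-\Gamma y(t)+P_0\,b(t)+\bar d(t),\quad y(0)=y_0 .
\end{equation}
Trigonometric test functions give the remaining properties.

\begin{proposition}\label{Prop:Gauss}
Let $p$ be the solution from Proposition~\ref{Prop:open} and assume that $d=0$. If $p_0\ge0$ almost everywhere, then so is $p(t)$ for every $t\ge0$. If $P_0=1$, then the matrix $\Cov(t):=\int_{\R^n}(x-y(t))(x-y(t))^\top p(t,x)\dd x$ satisfies
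\begin{equation}\label{eq:cov}
 \Cov(t)=c\Gamma^{-1}+e^{-\Gamma t}\big(\Cov(0)-c\Gamma^{-1}\big)e^{-\Gamma t},\qquad t\ge0 .
\end{equation}
\end{proposition}
\begin{proof}
Let $\hat p(t,\zeta):=\int e^{i\zeta^\top x}p(t,x)\dd x$. By~\eqref{eq:L1}, $\hat p$ and its $\zeta$-derivatives up to order two are jointly continuous. Equation~\eqref{eq:moment} for $\cos(\zeta^\top x)$ and $\sin(\zeta^\top x)$ gives
\[
 \partial_t\hat p=-(\Gamma\zeta)^\top\nabla_\zeta\hat p+\big(i\,b(t)^\top\zeta-c|\zeta|^2\big)\hat p .
\]
The right-hand side is continuous, so $\hat p$ is $C^1$ and the equation holds everywhere. Integration along the characteristic $s\mapsto(s,e^{-\Gamma(t-s)}\zeta)$ yields
\begin{equation}\label{eq:Fourier}
 \hat p(t,\zeta)=\exp\big(i\zeta^\top\mu(t)-\tfrac12\zeta^\top Q(t)\zeta\big)\,\hat p(0,e^{-\Gamma t}\zeta),
\end{equation}
where $\mu(t):=\int_0^te^{-\Gamma(t-s)}b(s)\dd s$ and $Q(t):=c\Gamma^{-1}(I-e^{-2\Gamma t})$. For $t>0$ let $G_t$ be the normal density with mean $\mu(t)$ and covariance~$Q(t)$. As the Fourier transform is injective on $L^1(\R^n)$, we find
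\[
 p(t,x)=\int_{\R^n}G_t(x-e^{-\Gamma t}x')\,p_0(x')\dd x'\qquad\text{for almost all }x,
\]
which proves the first claim. If $P_0=1$, then $\hat p(t,0)=1$ and $\Cov(t)$ is the Hessian of $-\log\hat p(t,\cdot)$ at~$0$. So~\eqref{eq:Fourier} gives $\Cov(t)=Q(t)+e^{-\Gamma t}\Cov(0)e^{-\Gamma t}$, which is~\eqref{eq:cov}.
\end{proof}

\begin{remark}
Put $V:=[v_1,\dots,v_n]$, $\Lambda:=c^{-1}\operatorname{diag}(\gamma_1,\dots,\gamma_n)$ and $R:=(\Lambda/2)^{1/2}$. With $K:=4RV^\top(\Cov(0)-c\Gamma^{-1})VR$, formula~\eqref{eq:cov} takes the form stated in~\cite[Prop.~3.5]{Berg21}:
\[
 \Cov(t)=\tfrac14VR^{-1}\big(e^{-c\Lambda t}Ke^{-c\Lambda t}+2I\big)R^{-1}V^\top .
\]
\end{remark}

\section{Funnel control}\label{Sec:Funnel}

Let $J=[0,t_1]$ or $J=\R_{\ge0}$. As in~\cite{Berg21}, a \emph{mild solution of the closed loop}~\eqref{eq:FPE},~\eqref{eq:FC} on~$J$ is a triple $(p,u,y)$ with the following properties: $u,y\in C(J;\R^n)$, the function $p$ is a mild solution on~$J$ with drift $g\circ u$, and the output equation and~\eqref{eq:FC} hold on~$J$. The last condition includes $|w(t)|<1$, since $\alpha$ is defined on $[0,1)$ only.

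We can now prove~\cite[Thm.~5.1]{Berg21}. Assertions~(iii) and~(iv) spell out the properties which that theorem takes over from~\cite[Lem.~3.3 and Prop.~3.5]{Berg21}.

\begin{theorem}\label{Thm:main}
Let $c>0$ and $\Gamma=\Gamma^\top>0$, let $g\in C^1(\R^n;\R^n)$ satisfy~\eqref{eq:HGP}, and let $p_0$, $d$ satisfy~\eqref{eq:data}. Let $\yref\in W^{1,\infty}(\R_{\ge0};\R^n)$, choose $(\varphi,\alpha,N)$ as in~\eqref{eq:design}, and assume~\eqref{eq:init}. Then the closed loop~\eqref{eq:FPE},~\eqref{eq:FC} has exactly one mild solution $(p,u,y)$ on~$\R_{\ge0}$, and the following hold.
\begin{enumerate}
 \item $p\in L^\infty(0,\infty;\fH)$, $u\in C(\R_{\ge0};\R^n)\cap L^\infty(\R_{\ge0};\R^n)$ and $y\in W^{1,\infty}(\R_{\ge0};\R^n)$.
 \item There is $\eps\in(0,1)$ such that $\varphi(t)|y(t)-\yref(t)|\le\eps$ for all $t\ge0$.
 \item For every $t_1>0$, the inclusion~\eqref{eq:reg} holds for $1\le q<2$, and for $1\le q\le\infty$ if $p_0\in\fV$. The weak equation~\eqref{eq:weak} holds with $b=g\circ u$.
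 \item $\int_{\R^n}p(t,x)\dd x=P_0$ for all $t\ge0$. If $d=0$ and $p_0\ge0$, then $p(t)\ge0$ almost everywhere for all $t\ge0$. If $d=0$ and $P_0=1$, then~\eqref{eq:cov} holds, and so $\Cov(t)\to c\Gamma^{-1}$ as $t\to\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Step 1}: We set up the error equation. Guided by~\eqref{eq:mean}, consider
\begin{equation}\label{eq:error}
 \dot e=-\Gamma e+P_0\,g(u)+f,\qquad u=N\big(\alpha(|w|^2)\big)w,\quad w=\varphi e,\qquad e(0)=y_0-\yref(0),
\end{equation}
where $f:=\bar d-\Gamma\yref-\dot y_{\rm ref}$ is essentially bounded. The right-hand side is defined on the relatively open set $\cF_\varphi$, which contains $(0,e(0))$. It is measurable in~$t$, locally essentially bounded, and locally Lipschitz in~$e$, uniformly in~$t$ on compact sets. By Carath\'eodory's theory~\cite[\S\,10]{Walt98} there is a locally absolutely continuous solution $e:[0,\omega)\to\R^n$ of which every other solution is a restriction. If $\omega<\infty$, then its graph lies in no compact subset of~$\cF_\varphi$.

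\emph{Step 2}: We show that $|w|\le\eps$ on $[0,\omega)$ for some $\eps<1$. Let $\sigma:=\operatorname{sgn}P_0$ and define the continuous function
\[
 \theta:[0,1)\to\R,\qquad\theta(r):=|P_0|\,\chi\big(\sigma N(\alpha(r^2))\big).
\]
Since $N$ is surjective and $N([0,1])$ is bounded, the interval $N([1,\infty))$ is all of~$\R$. So $\theta$ is unbounded above by~\eqref{eq:HGP}, and continuity forces $\limsup_{r\to1}\theta(r)=\infty$. Taking $v=-\sigma w$ in the definition of $\chi$ shows that $P_0\,w^\top g(u)\le-\theta(|w|)$ whenever $|w|\ge\delta$.

Fix $\tau\in(0,\omega)$ and put $\lambda:=\inf_{t\ge\tau}\varphi(t)>0$. On $[\tau,\omega)$ we have $|w|<1$, $|e|<1/\lambda$, $|\dot\varphi|\le\xi(1+1/\lambda)\varphi$ and $w^\top\Gamma e\ge0$. With $M:=\xi(1+1/\lambda)/\lambda+\|f\|_\infty$ it follows that
\begin{equation}\label{eq:barrier}
 \tfrac12\ddt|w|^2=\dot\varphi\,w^\top e+\varphi\,w^\top\dot e\le\varphi\,\big(M-\theta(|w|)\big)
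\end{equation}
for almost all $t\in[\tau,\omega)$ with $|w(t)|\ge\delta$. Choose $\eps\in(\delta,1)$ such that $\eps>\max_{[0,\tau]}|w|$ and $\theta(\eps)>M$. Suppose that $|w(t^*)|>\eps$ for some $t^*<\omega$, and let $t_*\in(\tau,t^*)$ be the last time before $t^*$ at which $|w|=\eps$. Then $|w|>\eps$ on $(t_*,t^*]$. But $|w|>\delta$ and $\theta(|w|)>M$ near~$t_*$, so $|w|$ is nonincreasing there by~\eqref{eq:barrier}. This is a contradiction.

\emph{Step 3}: We construct the solution. The function $e$ is bounded, being continuous on $[0,\tau]$ and bounded by $1/\lambda$ afterwards. If $\omega$ were finite, Step~2 would confine its graph to a compact subset of~$\cF_\varphi$. Hence $\omega=\infty$. Since $|w|\le\eps$, the input $u$ in~\eqref{eq:error} is continuous and bounded, and so $e\in W^{1,\infty}(\R_{\ge0};\R^n)$.

Let $p$ be the solution from Proposition~\ref{Prop:open} with drift $b=g\circ u$, and let $y$ be its output. Both $y$ and $e+\yref$ solve the linear initial value problem in~\eqref{eq:mean}, so they coincide. Thus $(p,u,y)$ is a mild solution of the closed loop, and it satisfies~(i) and~(ii). Assertion~(iii) is Lemma~\ref{Lem:reg}, and~(iv) follows from~\eqref{eq:mean} and Proposition~\ref{Prop:Gauss}.

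\emph{Step 4}: We show uniqueness. Let $(\tilde p,\tilde u,\tilde y)$ be a mild solution of the closed loop on $[0,t_1]$. Extend $g\circ\tilde u$ to $\R_{\ge0}$ by its value at~$t_1$. Then $\tilde p$ is a restriction of the solution from Proposition~\ref{Prop:open} for this drift, so~\eqref{eq:mean} applies to~$\tilde y$. Hence $\tilde y-\yref$ solves~\eqref{eq:error}, and Step~1 gives $\tilde y=y$ and $\tilde u=u$ on $[0,t_1]$. Finally, $\tilde p=p$ on $[0,t_1]$ by Proposition~\ref{Prop:open}.
\end{proof}

\end{document}
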